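\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The price of discretization invariance in deep operator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep operator network (DON) is built for one set of sensors, while a discretization-invariant network such as BelNet must work for many. Both are universal approximators. We prove that the second can need exponentially more neurons than the first, even when they see the same sensors. For Lipschitz inputs and $N$ sensors on a perturbed grid of width $h$ in $\R^d$, invariance is free at tolerances $\delta\ge Ch$. For $\delta\le ch$ its worst-case cost is a factor $(h/\delta)^{\Theta(dN)}$, with no restriction on depth or weights. An exponential gap also occurs in an explicit multiscale problem, Darcy flow through a laminate of period about $\epsilon$. For most random sets of $O(\log(1/\epsilon))$ sensors, a shallow DON with $O(\log(1/\epsilon))$ neurons reaches any fixed accuracy. Discretization-invariant ReLU networks of depth $L$ need size $\epsilon^{-\Theta(1/L)}$ to improve on ignoring the input. Under the learning with errors assumption, no architecture of polylogarithmic size does so. We show that this last statement cannot be proved unconditionally without proving $\mathsf{NP}\not\subset\mathsf{P/poly}$.
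\end{abstract}

\section{Introduction}

Operator learning constructs neural approximations of maps between function spaces, most often the solution maps of partial differential equations (PDEs). Chen and Chen \cite{chen} proved the first universal approximation theorem for operators, and their architecture was developed into the deep operator network (DON) in \cite{lu}. The Fourier neural operator \cite{li} is a widely used alternative. Error estimates for DON appear in \cite{lmk}, and lower bounds on the size of operator networks for general smooth operators appear in \cite{ls}.

A DON reads each input function at the same sensors. A discretization-invariant network receives the sensor locations as part of its input, so they may change from sample to sample. Zhang, Leung and Schaeffer introduced BelNet for this purpose \cite{belnet} and proved in \cite{zls} that an extension of it is universal. Their proof uses a \textit{projection net} to convert the readings into values at fixed proxy sensors and then applies a DON. It gives no bound on the size of the projection net. Prasthofer, De Ryck and Mishra \cite{vidon} obtained polynomial size bounds for a variable-input network (VIDON) on several PDEs, when there are enough random sensors to resolve the input. More recent work studies the representation of discretization-stable maps \cite{mis}, transfer between grids \cite{subedi}, and identifiability from random measurements \cite{alberti}.

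These results leave open what invariance costs. Suppose that every sensor configuration, or almost every one, has its own small and accurate DON. Is there one network of comparable size that handles them all? The lower bounds of \cite{ls} do not address this question, because they apply to fixed sensors too. To our knowledge, no superpolynomial gap between the two kinds of network was known.

In this work, we show that the gap can be exponential. In the uniform setting of \cite{zls}, we determine its worst-case size for Lipschitz inputs, up to a constant in the exponent. The proxy-sensor strategy costs nothing down to the accuracy of interpolation between the sensors. Below that accuracy, one cannot in general do much better than store a DON for every distinguishable configuration.

Multiscale PDEs are a main motivation for BelNet \cite{zls,zmlls} and an active subject in operator learning \cite{bkrst}. We show that an exponential gap occurs in one of the simplest such problems, with random inputs, random sensors and mean square error. A few readings of a laminated permeability determine the direction of its layers, and one sum of readings reveals it. Deciding which readings to add is a subset-sum problem in the sensor locations. A DON can store the answer in its weights. A discretization-invariant network has to compute it, or something equally useful, for each new configuration.

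Several of our tools come from other fields. The distinction between decoding with and without preprocessing is classical for codes and lattices \cite{bn,ar}. Our laminates are close to the hidden-frequency cryptosystems of Ajtai and Dwork \cite{ad} and Regev \cite{regev04}, and Song, Zadik and Bruna \cite{szb} proved that periodic neurons are cryptographically hard to learn. Our reduction from learning with errors (LWE) uses the exchange of dimension for modulus from \cite{blprs} and the rounding argument of \cite{bpr}. Theorem \ref{thm_mean} combines the dual cryptosystem of \cite{gpv} with additive masks as in \cite{fkn}. The bounds at limited depth use Telgarsky's count of oscillations \cite{telgarsky} and Karmarkar--Karp differencing \cite{kk}, the latter in the spirit of \cite{bkw}.

\subsection{Contributions}
Our results are as follows.
\begin{enumerate}
\item For uniform approximation on a perturbed grid, the worst-case cost of invariance is a factor $(h/\delta)^{\Theta(dN)}$ (Theorem \ref{thm_uniform}). The lower bound is unconditional and allows any depth and any real weights. It holds for integration, on a class where every configuration has an exact DON with two hidden neurons.
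\item For Darcy flow through laminates, a DON needs $O(\log(1/\epsilon))$ neurons, while the optimal size of an invariant ReLU network of depth $L$ is $\epsilon^{-\Theta(1/L)}$ for $9\le L\le\log_2\log_2(1/\epsilon)$. This is also unconditional. Under LWE, every finite-precision architecture needs size superpolynomial in $\log(1/\epsilon)$ (Theorem \ref{thm_darcy}).
\item Under LWE, there is an explicit distribution of Lipschitz inputs for which DONs of linear size are exact, while invariant predictors of polynomial size have root mean square error of order $h$ (Theorem \ref{thm_mean}).
\item The two conditional statements require a complexity assumption. If $\mathsf{NP}\subset\mathsf{P/poly}$, invariance has polynomial cost in mean square (Theorem \ref{thm_training}).
\end{enumerate}

Section \ref{sec_prelim} recalls DON and BelNet and defines the models of computation. Section \ref{sec_main} treats Lipschitz inputs, and Section \ref{sec_multi} treats the multiscale problem.

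\section{Preliminary Results and Important Lemmata}
\label{sec_prelim}

Let $V$ be a set of functions on $K_1=[0,1]^d$ and let $G$ map $V$ to functions on $K_2$. For sensors $\hat y=[y_1,\dots,y_N]\in K_1^N$, the \textit{readings} of $u$ are $v=u(\hat y)=[u(y_1),\dots,u(y_N)]^\intercal$. We write $y^{(j)}$ for the $j$th coordinate of a point, $|\cdot|$ for the maximum norm, and $\sigma(t)=\max(t,0)$. The letters $c,C$ denote positive absolute constants.

A DON approximates $G(u)(x)$ by $\sum_k\mathcal B_k(v)\mathcal T_k(x)$, where the branch nets $\mathcal B_k$ and trunk nets $\mathcal T_k$ may depend on $\hat y$ in any way. BelNet \cite{zls} uses one set of weights for all $\hat y$ and has the form
\begin{equation}
F(\hat y,v,x)=\sum_k g_k\big(\mathcal N(\hat y)v\big)\,\mathcal T_k(x).
\label{eq_belnet}
\end{equation}
Here $\mathcal N$ is the matrix-valued projection net and the $g_k$ are the nonlinear nets. In \cite{zls} each has one hidden layer. Our lower bounds do not assume the form \eqref{eq_belnet}.

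\begin{definition}
A \textit{network} is a finite list of units, beginning with its inputs. Each later unit applies an operation to one or two affine combinations of earlier units. The output is an affine combination of units, and all coefficients are arbitrary real numbers. In a \textit{ReLU network} the operations are $\sigma$ and multiplication. A \textit{general network} may also use division (with $t/0=0$), the exponential and the Heaviside function. The \textit{size} is the number of units, and the \textit{depth} is the largest number of non-input units in a chain of dependence. A \textit{fixed-sensor} network has inputs $(v,x)$, and an \textit{invariant} network has inputs $(\hat y,v,x)$.
\end{definition}

In particular, the size is at least $N$. With ReLU activations, the BelNet of \cite{zls} is an invariant ReLU network of depth four. General networks include $\tanh$ networks and softmax attention. When $G$ is scalar valued, we omit $x$.

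\begin{definition}
A \textit{digital predictor} of size $S$ is a Boolean circuit with at most $S$ gates, input bits included. It reads leading binary digits of each entry of $(\hat y,v,x)$ and returns a binary fraction in $[-1,1]$.
\end{definition}

Any architecture evaluated in finite precision, with its output clipped to $[-1,1]$, is a digital predictor of size polynomial in its operation count and word length. The following assumption is used only in Theorems \ref{thm_mean}(b) and \ref{thm_darcy}(d).

\begin{assumption}[LWE]
\label{lwe}
Let $r\to\infty$, let $m$ and $q$ be bounded by a polynomial in $r$, and let $q$ be a power of two. Let $A\in\Z_q^{m\times r}$ be uniform. Let the entries of $s\in\Z^r$ and $e\in\Z^m$ be independent centered Gaussians of variance $r$, rounded to integers. For any circuits of size polynomial in $r$, the probabilities of accepting $(A,b)$ when $b=As+e \bmod q$ and when $b$ is uniform and independent of $A$ differ by $o(1)$.
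\end{assumption}

This is the standard assumption of Regev \cite{regev09}, in the short-secret form of \cite{acps}. It follows from the worst-case quantum hardness of approximate lattice problems \cite{regev09,prs}. It covers randomized circuits, since their random bits can be fixed by averaging. With probability $1-o(1)$, all entries of $s$ and $e$ lie in $[-r,r]$.

\begin{lemma}[Theorem 8.14 from \cite{ab}]
\label{lem_vc}
Suppose that a $\{0,1\}$-valued function of a real input vector and $p$ real parameters can be computed in $t$ steps, each an arithmetic operation, an exponential, or a jump conditioned on a comparison. Then the class obtained by varying the parameters has VC dimension at most $t^2p(p+19\log_2(9p))$.
\end{lemma}

Treat the choice of operation at each unit as one more parameter. Then all general networks of size at most $W$ are computed by one program with $p,t\le CW^2$. Hence their signs shatter at most $CW^8$ points.

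The next lemma is standard; see \cite{in}.

\begin{lemma}
\label{lem_subset}
Let $z_1,\dots,z_m$ be independent and uniform in $\R^2/\Z^2$ or in $\Z_q^r$, and let $Q$ be a set of uniform probability $\alpha>0$. Except with probability at most $1/(\alpha(2^m-1))$, some nonempty $I\subset\{1,\dots,m\}$ satisfies $\sum_{i\in I}z_i\in Q$.
\end{lemma}

\begin{proof}
Each nonempty subset sum is uniform. For two different subsets, some index belongs to exactly one of them, and conditioning on the other variables shows that the two sums are independent. The number of sums in $Q$ therefore has mean $\alpha(2^m-1)$ and variance at most its mean. Apply Chebyshev's inequality.
\end{proof}

Finally, let $\psi$ be the continuous $1$-periodic function with
\begin{equation}
\psi=0\ \text{ on }[-\tfrac1{16},\tfrac18],\qquad \psi=1\ \text{ on }[\tfrac3{16},\tfrac58],
\label{eq_psi}
\end{equation}
which is affine on the remaining intervals. For integers $a<b$, the function $\psi\,\mathbf 1_{[a,b]}$ is continuous and is a linear combination of $4(b-a)$ translates of $\sigma$.

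\section{Main Results}
\label{sec_main}

In this section, the sensors form a perturbed grid, similar to the randomized patches in \cite{zls}. Let $1/h\ge8$ be an integer, and divide $K_1$ into $N=h^{-d}$ closed cubes $Q_1,\dots,Q_N$ of side $h$. The admissible configurations are $K_y=Q_1\times\dots\times Q_N$. The inputs belong to
\[
\mathcal L=\{u:\ |u(y)|\le1,\ |u(y)-u(y')|\le2|y-y'|\ \text{ for all }y,y'\in K_1\}.
\]
In the first theorem, errors are uniform over $u\in V$ and $x$. For invariant networks they are also uniform over $\hat y\in K_y$.

\begin{theorem}[\textbf{Price of Invariance in the Uniform Norm}]
\label{thm_uniform}\leavevmode
\begin{enumerate}
\item[(a)] Let $V\subset\mathcal L$ and let $G$ be any operator. Suppose that each $\hat y\in K_y$ has a fixed-sensor ReLU network of size at most $S$ and error at most $\delta$ which is $\Lambda$-Lipschitz in $v$. Then some invariant ReLU network of size at most
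\[
7dS\,(2+2\Lambda h/\delta)^{dN}
\]
has error at most $2\delta$. If $\delta\ge\Lambda h$, one of the fixed-sensor networks already has error at most $2\delta$ on all of $K_y$.
\item[(b)] Let $G(u)=\int_{K_1}u$ and $0<\delta\le h/64$. There is a finite set $V\subset\mathcal L$ with the following properties. Each $\hat y\in K_y$ has a fixed-sensor network with two hidden ReLU neurons which is $32$-Lipschitz in $v$ and exact on $V$. Every invariant general network with error at most $\delta$ has size at least
\[
c\,(h/\delta)^{dN/64}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $D_a$ for the network given at the configuration $a$. If $\delta\ge\Lambda h$, let $a$ consist of the centers of the cubes. Then $|u(\hat y)-u(a)|\le h$, so $D_a$ has error at most $2\delta$ everywhere.

In general, $K_y$ is a cube of side $h$ in $\R^{dN}$. Divide each edge into $\lceil2\Lambda h/\delta\rceil$ equal parts, and let $\varphi_a$ be the tensor-product hat functions of this grid. Set $F=\sum_a\varphi_a(\hat y)D_a(v,x)$. If $\varphi_a(\hat y)>0$, then $|u(\hat y)-u(a)|\le\delta/\Lambda$. Thus $F$ is a convex combination of numbers within $2\delta$ of $G(u)(x)$. There are at most $(2+2\Lambda h/\delta)^{dN}$ nodes, each $\varphi_a$ needs at most $4dN$ units, and $N\le S$. The size bound follows.

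(b) \textit{The inputs.} Set $J=\lfloor h/(4\delta)\rfloor$, $\rho=h/(2J)$ and $\tau=\rho/8$. Then $J\ge16$, $J\ge(h/\delta)^{1/2}$ and $\rho\ge2\delta$. Divide each $Q_i$ into $J^d$ subcubes of side $2\rho$. Consider the configurations $a=[a_1,\dots,a_N]$ in which $a_i$ is the center of a subcube of $Q_i$. Let $\mathcal C$ be a maximal family of them in which any two members differ at more than $N/2$ indices. At most $2^NJ^{dN/2}$ configurations differ from a given one at $N/2$ indices or fewer. Therefore
\begin{equation}
\#\mathcal C\ge2^{-N}J^{dN/2}\ge J^{dN/4}\ge(h/\delta)^{dN/8}.
\label{eq_code}
\end{equation}
Let $p(y)=2y^{(1)}-1$. For any choice of signs $\omega:\mathcal C\to\{\pm1\}$, define
\[
u_a(y)=\min\Big(\rho,\ \min_i|y-a_i|\Big)+\omega(a)\,\tau p(y),\qquad V_\omega=\{\pm u_a:a\in\mathcal C\}\subset\mathcal L.
\]
The first term is nonnegative and equals $\rho$ outside the $N$ open subcubes centered at the $a_i$. The second term has integral zero. Hence $G(u_a)=\alpha$ does not depend on $a$ or $\omega$, and $\delta<\rho(1-J^{-d})\le\alpha\le\rho$.

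\textit{Fixed sensors.} Choose cubes $Q_{i_+}$ and $Q_{i_-}$ touching the faces $y^{(1)}=1$ and $y^{(1)}=0$, respectively. Define
\[
Z_\pm(v)=\frac1N\sum_{i=1}^Nv_i+v_{i_\pm},\qquad D_\pm(v)=\alpha\,\mathrm{clip}\big(2Z_\pm(v)/\tau\big),
\]
where $\mathrm{clip}(t)=\sigma(t+1)-\sigma(t-1)-1$. Both $D_\pm$ are odd and have Lipschitz constant at most $4\alpha/\tau\le32$. It suffices to show that for each $\hat y$, one of $Z_\pm$ exceeds $\tau/2$ at $u_a(\hat y)$ for all $a\in\mathcal C$. For every $\hat y\in K_y$,
\begin{equation}
\Big|\frac1N\sum_ip(y_i)\Big|\le h,\qquad \pm p(y_{i_\pm})\ge1-2h.
\label{eq_p}
\end{equation}
Say that $a$ is \textit{close} to $\hat y$ if $|y_i-a_i|<\rho$ for more than $3N/4$ indices. Two close members of $\mathcal C$ would agree at more than $N/2$ indices, so there is at most one. Let $Z=Z_{\omega(a)}$ if there is a close member $a$, and let $Z=Z_+$ otherwise. For the close member, \eqref{eq_p} gives
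\[
Z(u_a(\hat y))\ge\tau(1-3h)>\tau/2.
\]
For any member that is not close, the first term of $u_a$ equals $\rho$ at $N/4$ sensors or more. Thus
\[
Z(u_a(\hat y))\ge\rho/4-\tau h-\tau>\tau/2.
\]

\textit{Invariant networks.} Suppose that $F$ has error at most $\delta$ on $V_\omega$. At the configuration $\hat y=a$, the input $\omega(a)u_a$ has readings $\tau p(a)$ and integral $\omega(a)\alpha$. Since $\alpha>\delta$,
\[
\operatorname{sign}F\big(a,\tau p(a)\big)=\omega(a)\qquad\text{for all }a\in\mathcal C.
\]
The points $(a,\tau p(a))$ do not depend on $\omega$. If size $W$ suffices for every $\omega$, these points are shattered, and Lemma \ref{lem_vc} gives $\#\mathcal C\le CW^8$. Take $V=V_\omega$ for an $\omega$ that requires the largest size, and use \eqref{eq_code}.
\end{proof}

\begin{remark}
For BelNet, all of this cost lies in the projection net. The two sets $\{\hat y:\min_aZ_\pm(u_a(\hat y))>\tau/2\}$ form an open cover of $K_y$. A partition of unity gives a continuous row vector $w(\hat y)$ with $w(\hat y)u_a(\hat y)>\tau/2$ for all $a$ and $\hat y$. By compactness and universal approximation, a shallow network $\mathcal N(\hat y)$ satisfies the same inequality. Thus some BelNet with one latent coordinate and a two-neuron nonlinear net is exact.
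\end{remark}

The set $V$ above is obtained by counting, and its difficult inputs depend on the sensors. Under LWE, the threshold $\delta\asymp h$ persists for explicit random inputs that are independent of the sensors. The operator is evaluation at one proxy sensor, which is the task given to the projection net in \cite{zls}.

\begin{theorem}[\textbf{Separation in Mean Square}]
\label{thm_mean}
Fix $d$ and let $N\to\infty$. Let the sensors be independent, with $y_i$ uniform in $Q_i$. There are an explicit distribution on a finite set $V\subset\mathcal L$ and a point $z$ such that $G(u)=u(z)$ has the following properties.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$ over $\hat y$, a fixed-sensor network with one hidden layer of $8N$ ReLU neurons and polynomially bounded weights is exact on $V$.
\item[(b)] Under Assumption \ref{lwe}, digital predictors of size polynomial in $N$ have root mean square error at least $(1/32-o(1))h$.
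\end{enumerate}
\end{theorem}

The order $h$ is sharp, because the reading in the cube containing $z$ is within $2h$ of $u(z)$.

\begin{proof}
Let $r=\lfloor N^{1/3}\rfloor$, let $q=2^\ell$ be the least power of two with $q\ge16N$, and let $m=r\ell+r$. For large $N$ we have $(m+1)r\ell<N$. Select $m+1$ disjoint groups of $r\ell$ cubes, numbered $g=0,\dots,m$, and one further cube $Q_*$. Index the cubes of group $g$ by $(g,j,p)$, where $1\le j\le r$ and $0\le p<\ell$.

Bisect every cube in the first coordinate and label its halves $0$ and $1$. Let $\phi(y)$ be the distance from $y$ to the union of the boundaries of all halves. Our inputs have the form
\[
u(y)=\phi(y)\,\nu(y)/q,
\]
where $\nu$ takes values in $\{0,\dots,q-1\}$ and is constant on each half. Every such function belongs to $\mathcal L$.

Draw $s\in\Z^r$ and $e\in\Z^{m+1}$ as in Assumption \ref{lwe}, conditioned to have entries in $[-r,r]$. Draw a uniform bit $\xi$. Then draw $\mu_{gjp}\in\Z_q$ uniformly subject to
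\[
\sum_{j,p}\mu_{gjp}=e_g+\tfrac q2\,\xi\,\mathbf 1_{g=0}\pmod q,\qquad g=0,\dots,m.
\]
On half $a\in\{0,1\}$ of cube $(g,j,p)$, set $\nu=\mu_{gjp}+a2^ps_j\bmod q$. On half $0$ of $Q_*$, set $\nu=\xi q/2$. Set $\nu=0$ elsewhere. Let $z$ be the center of half $0$ of $Q_*$, so that $G(u)=\xi h/8$.

Let $a_{gjp}$ be the label of the half containing the sensor of cube $(g,j,p)$, and set $A_{gj}=\sum_p2^pa_{gjp}$. The matrix $A$ is uniform and depends only on $\hat y$. Conditionally on $(\hat y,s,e,\xi)$, the values of $\nu$ at the sensors of the groups are uniform subject to
\begin{equation}
\sum_{i\in\text{group }g}\nu(y_i)=(As+e)_g+\tfrac q2\,\xi\,\mathbf 1_{g=0}\pmod q.
\label{eq_shares}
\end{equation}

(a) By Lemma \ref{lem_subset}, except with probability $2^{1-r}$, row $0$ of $A$ is the sum of the rows in some $I\subset\{1,\dots,m\}$. Except with probability $O(1/N)$, we also have $\phi(y_i)\ge h/N^2$ for all $i$. For such $\hat y$, define the linear form
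\[
Z(v)=\sum_{i\in\text{group }0}\frac{v_i}{\phi(y_i)}-\sum_{g\in I}\ \sum_{i\in\text{group }g}\frac{v_i}{\phi(y_i)}.
\]
For $u\in V$ we have $|Z(u(\hat y))|\le N$, and \eqref{eq_shares} gives
\[
Z(u(\hat y))=\frac\xi2+\frac1q\Big(e_0-\sum_{g\in I}e_g\Big)\pmod1.
\]
The last term is at most $(m+1)r/q\le1/16$ in absolute value. By \eqref{eq_psi}, $G(u)=\frac h8\psi(Z(u(\hat y)))$.

(b) Given a predictor $F$, we test a pair $(A,b)$ as follows. Draw $\xi$. Place the sensors of the groups uniformly in the halves specified by the binary digits of $A$, and place the other sensors uniformly in their cubes. Draw the values $\nu(y_i)$ in the groups uniformly subject to \eqref{eq_shares}, with $b$ in place of $As+e$. Outside the groups, define $\nu$ as before. Form the readings and accept if $|F-\xi h/8|\ge h/16$.

This test has polynomial size. Indeed, given the discrete choices, each sensor coordinate and each nonzero reading is a piecewise affine function of uniform variables and has a polynomially bounded density. Polynomially many random bits therefore determine all digits read by $F$, except with probability $o(1)$.

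If $b$ is uniform, the values of $\nu$ seen in the groups are uniform and independent of $(\hat y,\xi)$. With probability $1/2$ the sensor of $Q_*$ lies in half $1$, and on this event all data are independent of $\xi$. The test thus accepts with probability at least $1/4-o(1)$. If $b=As+e$, the simulated data and $\xi$ have their true joint law, up to $o(1)$ in total variation. Assumption \ref{lwe} gives $\Prob(|F-G(u)|\ge h/16)\ge1/4-o(1)$, which proves the claim.
\end{proof}

We next show why a complexity assumption enters in mean square. The argument is an application of Occam's razor \cite{behw}.

\begin{theorem}[\textbf{Invariance from Training}]
\label{thm_training}
Let $(u,x)$ have any distribution, with $|G(u)(x)|\le1$, and let $0<\delta<1$. Suppose that $N\le S$ and that each sensor location, each reading and $x$ are stored in at most $S$ bits. Suppose that for each $u$, a circuit of size $S$ computes the stored reading from the stored location. Let $R(\hat y)$ be the least value of
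\[
\E_{u,x}\big|D(u(\hat y),x)-G(u)(x)\big|^2
\]
over circuits $D$ of size $S$ with output in $[-1,1]$. If $\mathsf{NP}\subset\mathsf{P/poly}$, one digital predictor of size polynomial in $S$ and $1/\delta$ has mean square error at most $R(\hat y)+\delta$ for every stored configuration $\hat y$.
\end{theorem}

\begin{proof}
There are at most $2^{CS^2}$ pairs $(\hat y,D)$, and the loss lies in $[0,4]$. By Hoeffding's inequality and a union bound, there is a list of $T=O(S^2/\delta^2)$ pairs $(u_t,x_t)$ on which the empirical loss of every $(\hat y,D)$ is within $\delta/4$ of its expectation. Store the circuits for the $u_t$, the points $x_t$, and the labels $G(u_t)(x_t)$ rounded within $[-1,1]$ to accuracy $\delta/32$. Rounding changes each loss by at most $\delta/8$.

Given $\hat y$, the predictor computes all $u_t(\hat y)$, finds a circuit $D$ of least empirical loss, and evaluates $D$ at $(v,x)$. Its excess error is at most $2(\delta/4+\delta/8)<\delta$. Deciding whether a partial description of $D$ extends to one with loss below a given threshold is a problem in $\mathsf{NP}$. Polynomially many such decisions find a minimizer. Under the hypothesis, the whole predictor therefore has polynomial size.
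\end{proof}

\begin{remark}
The hypothesis is used only to minimize the empirical loss. For a family of fixed-sensor models whose empirical loss can be minimized in polynomial time, invariance has polynomial cost unconditionally.

Theorem \ref{thm_training} applies to the inputs in Theorems \ref{thm_mean} and \ref{thm_darcy}. In both cases, polynomially many digits of the locations determine the stored readings except with exponentially small probability, and the DONs can be evaluated to the required accuracy by circuits of polynomial size. Hence the conclusions of Theorems \ref{thm_mean}(b) and \ref{thm_darcy}(d) each imply $\mathsf{NP}\not\subset\mathsf{P/poly}$.
\end{remark}

\section{Multiscale Operator Learning}
\label{sec_multi}

Consider the Darcy problem on $\Omega=(0,1)^2$,
\begin{equation}
-\nabla\cdot(u\nabla w)=f\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,\qquad f(x)=\sin(\pi x^{(1)})\sin(2\pi x^{(2)}),
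\label{eq_darcy}
\end{equation}
and let $G(u)=w$. Let $n\ge16$ and $\epsilon=2^{-n}$, and let $P$ be the power of two with $64n\le P<128n$. Writing $\{t\}$ for the fractional part, define
\[
\kappa(t)=1+9\,\frac{\lfloor P\{t\}\rfloor}{P},\qquad V_\epsilon=\big\{u_{j,k}(y)=\kappa(ky^{(j)}):\ j\in\{1,2\},\ k\in\Z,\ 2^n\le k<2^{n+1}\big\}.
\]
Each input is a horizontal or vertical laminate of $P$ materials, with period between $\epsilon/2$ and $\epsilon$. We take $u$ uniform in $V_\epsilon$ and, independently, $y_1,\dots,y_N$ independent and uniform in $\Omega$. The error of a predictor is
\[
\mathcal E(F)=\Big(\E\,\big\|F(\hat y,u(\hat y),\cdot)-G(u)\big\|_{L^2(\Omega)}^2\Big)^{1/2}.
\]
Let $\kappa_A$ and $\kappa_H$ be the arithmetic and harmonic means of $\kappa$, and set
\[
\beta_1=\frac1{\pi^2(\kappa_H+4\kappa_A)},\qquad \beta_2=\frac1{\pi^2(\kappa_A+4\kappa_H)},\qquad \Delta=\frac{\beta_2-\beta_1}4.
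\]
The first lemma is the classical homogenization of a laminate \cite{blp}. We include the proof to show that the constants do not depend on $P$.

\begin{lemma}
\label{lem_hom}
We have $\|G(u_{j,k})-\beta_jf\|_{L^2}\le C\epsilon$ and $\Delta\ge c$.
\end{lemma}

\begin{proof}
Take $j=1$; the other case is the same with the coordinates exchanged. The function $\bar w=\beta_1f$ solves $-\kappa_H\partial_1^2\bar w-\kappa_A\partial_2^2\bar w=f$. Define $\chi$ and $\zeta$ by $\chi'=\kappa_H/\kappa-1$, $\zeta'=\kappa-\kappa_A$ and $\chi(0)=\zeta(0)=0$. Both are $1$-periodic and bounded by $10$. Set
\[
\tilde w=\bar w+k^{-1}\chi(kx^{(1)})\,\partial_1\bar w.
\]
Then $\tilde w\in H^1_0(\Omega)$, because $k$ is an integer and $\partial_1\bar w=0$ when $x^{(2)}\in\{0,1\}$. Pointwise, $u\partial_1\tilde w=\kappa_H\partial_1\bar w+O(1/k)$ and $u\partial_2\tilde w=u\partial_2\bar w+O(1/k)$. For $\varphi\in H_0^1(\Omega)$, two integrations by parts give
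\[
\int(u-\kappa_A)\,\partial_2\bar w\,\partial_2\varphi=\frac1k\int\zeta(kx^{(1)})\,\partial_1(\varphi\,\partial_2^2\bar w).
\]
It follows that $|\int u\nabla(\tilde w-w)\cdot\nabla\varphi|\le Ck^{-1}\|\nabla\varphi\|_{L^2}$. Taking $\varphi=\tilde w-w$ and using Poincar\'e's inequality proves the first claim.

If $X,X'$ are independent and uniform among the values of $\kappa$, then
\[
\frac{\kappa_A}{\kappa_H}-1=\frac12\,\E\,\frac{(X-X')^2}{XX'}\ge\frac{\operatorname{Var}X}{100}\ge\frac6{100}.
\]
Since $1\le\kappa_H\le\kappa_A\le10$, this gives $\Delta\ge c$.
\end{proof}

Since $\|f\|_{L^2}=1/2$, the predictor $\frac12(\beta_1+\beta_2)f$, which ignores its input, has error $\Delta+O(\epsilon)$. This is a relative error of about $10\%$.

Let $\Prob_j$ be the law of $(\hat y,u(\hat y))$ given the direction $j$. Let $\Prob_0$ be the law under which the readings are independent, uniform among the $P$ values of $\kappa$, and independent of $\hat y$. Define
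\[
\gamma(F)=\sup_{x\in\Omega,\ \lambda\in\R,\ j\in\{1,2\}}\big|\Prob_j\big(F(\hat y,v,x)>\lambda\big)-\Prob_0\big(F(\hat y,v,x)>\lambda\big)\big|.
\]

\begin{lemma}
\label{lem_risk}
Every predictor satisfies $\mathcal E(F)\ge\Delta(1-4\gamma(F))-C\epsilon$.
\end{lemma}

\begin{proof}
Fix $x$ with $f(x)\ne0$, and let $D=(\beta_2-\beta_1)f(x)$. Let $Z$ be the point of $[0,1]$ nearest to $(F-\beta_1f(x))/D$. Then $|F-\beta_1f(x)|^2\ge D^2Z^2$ and $|F-\beta_2f(x)|^2\ge D^2(1-Z)^2$. Both $Z^2$ and $(1-Z)^2$ are monotone functions of $F$ with values in $[0,1]$. Integrating over their level sets shows that replacing $\Prob_j$ by $\Prob_0$ changes their expectations by at most $\gamma(F)$. Therefore
\[
\tfrac12\E_1Z^2+\tfrac12\E_2(1-Z)^2\ge\tfrac12\E_0\big[Z^2+(1-Z)^2\big]-\gamma(F)\ge\tfrac14-\gamma(F).
\]
Since $\int_\Omega D^2=4\Delta^2$, we obtain $\E\|F-\beta_jf\|_{L^2}^2\ge\Delta^2(1-4\gamma(F))$. Lemma \ref{lem_hom} and the triangle inequality finish the proof.
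\end{proof}

\begin{theorem}[\textbf{Separation for Darcy Flow}]
\label{thm_darcy}
Let $G$ be the solution operator of \eqref{eq_darcy} on $V_\epsilon$, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] Let $N\ge3n+9$. With probability at least $1-\epsilon$ over $\hat y$, there is a DON $\mathcal B(v)\mathcal T(x)$ with $L^2$ error at most $\delta+C\epsilon$ for every $u\in V_\epsilon$. Its branch and trunk each have one hidden layer, with $12n+36$ and at most $C\delta^{-1/2}$ ReLU neurons, respectively.
\item[(b)] For every $N$, each invariant ReLU network of depth $L$ and size $W$ satisfies
\[
\mathcal E(F)\ge\Delta-C\epsilon\,(2^LW)^{L+1}.
\]
\item[(c)] For every integer $1\le\ell\le\log_2n$ and a suitable $N$, there is a ReLU network of the form \eqref{eq_belnet}, with a deep projection net, of depth $6\ell+3$ and size at most $Cn^7\epsilon^{-3/\ell}+C\delta^{-1/2}$, such that $\mathcal E(F)\le\delta+C\epsilon^{1/(2\ell)}$.
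\item[(d)] Under Assumption \ref{lwe}, digital predictors of size polynomial in $n=\log_2(1/\epsilon)$ satisfy $\mathcal E(F)\ge\Delta-o(1)$.
\end{enumerate}
In particular, for large $n$, the least size of an invariant ReLU network of depth at most $L$ with $\mathcal E(F)\le\Delta/2$ is $\epsilon^{-\Theta(1/L)}$, uniformly for $9\le L\le\log_2n$.
\end{theorem}

\begin{proof}
The function $f$ is half the difference of $\cos\pi(x^{(1)}-2x^{(2)})$ and $\cos\pi(x^{(1)}+2x^{(2)})$. Piecewise linear interpolation of the cosine gives a shallow trunk $\mathcal T$ with at most $C\delta^{-1/2}$ neurons and $|\mathcal T-f|\le\delta$. We use this trunk in (a) and (c), so it remains to predict $\beta_j$. Put $\theta_i=(v_i-1)/9$. For $u=u_{j,k}$,
\begin{equation}
0\le\{ky_i^{(j)}\}-\theta_i<1/P.
\label{eq_phase}
\end{equation}

(a) Apply Lemma \ref{lem_subset} to the first $3n+9$ sensors and the set $Q=[0,\epsilon/16]\times[\epsilon/4,5\epsilon/16]$, whose area is $2^{-2n-8}$. Except with probability $\epsilon$, some subset $I$ satisfies $\sum_{i\in I}y_i\in Q+\Z^2$. Since $1\le k\epsilon<2$, the sum $\sum_{i\in I}ky_i^{(j)}$ lies in $[0,\frac18]+\Z$ for $j=1$ and in $[\frac14,\frac58]+\Z$ for $j=2$. By \eqref{eq_phase}, passing to $\sum_{i\in I}\theta_i$ lowers it, modulo one, by at most $(3n+9)/P\le1/16$. Hence
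\[
\mathcal B(v)=\beta_1+(\beta_2-\beta_1)\,\psi\Big(\sum_{i\in I}\theta_i\Big)
\]
equals $\beta_j$ for every $j$ and $k$. The argument of $\psi$ lies in $[0,3n+9]$, so $12n+36$ neurons suffice. Lemma \ref{lem_hom} gives the error bound.

(b) Fix all inputs of $F$ except one, denoted $t\in[0,1]$. Suppose that the units of depth less than $l$ are polynomials in $t$ of degree at most $2^{l-1}$ on some interval. The units of depth $l$ add at most $2^{l-1}W$ breakpoints there and have degree at most $2^l$. By induction, $F$ has at most $(2^LW)^L$ polynomial pieces, each of degree at most $2^L$. Thus $\{t:F>\lambda\}$ is a union of at most $R=2^{L+1}(2^LW)^L$ intervals.

Fix $j,k,x,\lambda$, and replace the true readings one at a time by independent uniform values of $\kappa$. At step $i$, condition on everything except $t=y_i^{(j)}$ and $v_i$. Let $E_a$ be the set of $t$ for which $F>\lambda$ when $v_i=a$. The probability of $F>\lambda$ changes by
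\[
\sum_a\int_{E_a}\Big(\mathbf 1_{\kappa(kt)=a}-\frac1P\Big)\,dt,
\]
where $a$ runs over the $P$ values of $\kappa$. Over any interval, the integral of this integrand is at most $1/(kP)$ in absolute value. Each step therefore changes the probability by at most $R/k\le R\epsilon$. Summing over the $N\le W$ steps and averaging over $k$ gives $\gamma(F)\le2\epsilon(2^LW)^{L+1}$. Apply Lemma \ref{lem_risk}.

(c) Let $B=\lceil(32/\epsilon)^{1/\ell}\rceil$, $N=4^\ell B$ and $t=(y_i^{(1)})_{i\le N}$. We maintain a list of vectors $z\in\{0,\pm1\}^N$ with disjoint supports, and call $z\cdot t$ the value of $z$. Initially the list consists of the $N$ coordinate vectors.

Suppose that the list has $M$ members, with values in $[0,\rho]$. Sort it by increasing value. Subtract the first member from the second, the third from the fourth, and so on. The $M/2$ differences have nonnegative values with sum at most $\rho$. Sort again and keep the $M/4$ smallest. Their values are at most $4\rho/M$. We perform $\ell$ such rounds, in each of which $M\ge4B$. The result is $B$ vectors $z_1,\dots,z_B$ with disjoint supports of size $2^\ell$, with entries summing to zero, and with
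\[
0\le z_p\cdot t\le B^{-\ell}\le\epsilon/32.
\]
Let $\mathcal N(\hat y)$ have rows $z_p/9$, so that $(\mathcal N(\hat y)v)_p=z_p\cdot\theta$.

If $j=1$, then $k\,z_p\cdot t\in[0,\frac1{16}]$. By \eqref{eq_phase}, it differs from $z_p\cdot\theta$ modulo one by at most $2^\ell/P\le1/64$. Thus $\psi(z_p\cdot\theta)=0$. If $j=2$, then conditionally on $t$ the $\theta_i$ are independent and uniform on $\{0,1/P,\dots,(P-1)/P\}$. The same is true of the numbers $z_p\cdot\theta\bmod1$. Let $\bar\psi\ge7/16$ be the mean of $\psi$ on this set. In both cases the nonlinear net
\begin{equation}
\beta_1+\frac{\beta_2-\beta_1}{B\bar\psi}\sum_{p=1}^B\big(\psi\,\mathbf 1_{[-2^\ell,2^\ell]}\big)\big((\mathcal N(\hat y)v)_p\big)
\label{eq_branch}
\end{equation}
estimates $\beta_j$ with root mean square error at most $CB^{-1/2}\le C\epsilon^{1/(2\ell)}$.

It remains to implement the sorting. Set $K=2\cdot3^N/\epsilon$. By a union bound, except with probability $\epsilon$, every nonzero $z\in\{0,\pm1\}^N$ has $|z\cdot t|\ge1/K$. On this event one sort takes three layers. First, $\sigma(K\eta)-\sigma(K\eta-1)$, applied to the differences $\eta$ of two values, gives all comparisons and hence the rank of each member. Second, $\sigma(\eta+1)-2\sigma(\eta)+\sigma(\eta-1)$, applied to a rank minus $p$, indicates whether that rank equals $p$. Third, we multiply these indicators by the values and coordinates of the members and sum. This uses $O(N^3)$ units.

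The projection net thus has depth $6\ell$ and size $O(\ell N^3)$, which is at most $Cn^7\epsilon^{-3/\ell}$. The product with $v$, the nonlinear net and the product with the trunk add three layers. Since \eqref{eq_branch} is bounded for all arguments, the exceptional event adds at most $C\epsilon^{1/2}$ to the error.

(d) By Lemma \ref{lem_risk}, it suffices to show that $\gamma(F)\to0$. The number $N$ is at most the size of $F$. Let $r=\lfloor\sqrt n\rfloor$. Choose a power of two $q$, polynomial in $n$, such that $P$ divides $q$ and $NPr^2/q\to0$. Then $q^r\epsilon\to0$.

For each $n$, fix any $j,x,\lambda$. We test a pair $(A,b)$ with $N$ rows as follows. Let $t_i\in[0,1)$ have $A_{i1},\dots,A_{ir}$ as its first base-$q$ digits, and draw its remaining digits uniformly. Set $y_i^{(j)}=t_i$ and draw the other coordinate uniformly. The sensors are then independent and uniform. Let $\tilde t_i$ be $t_i$ truncated to $n+1+\log_2q$ binary digits. Draw a uniform integer $k'\in[2^n,2^{n+1})$, set
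\[
v_i=\kappa\big(b_i/q+k'\tilde t_i\big),
\]
and accept if $F(\hat y,v,x)>\lambda$. Only polynomially many digits are used, so the test has size polynomial in $r$.

If $b$ is uniform, the data have law $\Prob_0$, because $P$ divides $q$. Now let $b=As+e\bmod q$, and condition on $s,e$ with entries in $[-r,r]$. Define
\[
k=k'+\sum_{p=1}^rs_pq^{p-1}.
\]
This integer is independent of $\hat y$. For large $n$ it is positive and $|k-k'|\le q^r$, so its law is within $q^r\epsilon$ of the law of $k'$ in total variation. Since $0\le\{q^{p-1}t_i\}-A_{ip}/q<1/q$, the numbers $kt_i$ and $b_i/q+k'\tilde t_i$ differ modulo one by at most
\[
(r^2+r+1)/q\le3r^2/q.
\]
Consequently $v_i=\kappa(kt_i)$ unless $kt_i$ lies within $3r^2/q$ of a multiple of $1/P$. As $kt_i$ is uniform modulo one, this happens for some $i$ with probability at most $6NPr^2/q$. The law of the data is therefore within $o(1)$ of $\Prob_j$. Assumption \ref{lwe} gives $|\Prob_j(F>\lambda)-\Prob_0(F>\lambda)|\to0$. The choices of $j,x,\lambda$ were arbitrary, so $\gamma(F)\to0$.

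The last assertion of the theorem follows from (b), from (c) with $\ell=\lfloor(L-3)/6\rfloor$ and $\delta=\Delta/4$, and from $\Delta\ge c$. For $L\le\log_2n$, the factors $2^L$ and $n^7$ are $\epsilon^{-o(1/L)}$.
\end{proof}

\begin{remark}
By (b), the BelNet of \cite{zls} with ReLU activations needs size at least $c\epsilon^{-1/5}$ to reach error $\Delta/2$. Part (b) rests on the limited number of oscillations of a network of small depth, so it does not cover Fourier features or very deep networks. Part (d) covers both. There is no conflict with the upper bounds in \cite{vidon}, which assume a uniform Sobolev bound on the permeability.
\end{remark}

\begin{remark}
The jumps of $\kappa$ are not essential. Replace them by linear ramps of total length $\epsilon^3$ per period. Each reading then changes with probability at most $\epsilon^3$, and $\kappa_A,\kappa_H$ change by $O(\epsilon^3)$. Theorem \ref{thm_darcy} holds for the resulting finite subset of $C(K_1)$. A union bound over the $2/\epsilon$ inputs changes the probability in (a) to $1-2\epsilon$.
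\end{remark}

\section{Conclusion}

Universality carries over from DON to discretization-invariant networks, but efficiency need not. For Lipschitz inputs on a perturbed grid, the worst-case cost of invariance changes from nothing to an exponential in the number of sensors once the tolerance falls below the interpolation error. For Darcy flow through laminates, the gap is exponential at every fixed depth, and under LWE it is superpolynomial for every finite-precision architecture. In each example the readings determine the answer to the required accuracy, and one linear combination of them is enough to decode it. The expense lies in adapting to the sensor locations.

These lower bounds concern particular input classes, and invariance can be cheap for others. Theorems \ref{thm_uniform}(a) and \ref{thm_training} give two sufficient conditions: the sensors resolve the input at the required accuracy, or the fixed-sensor models can be trained efficiently. It remains open whether the gap in Theorem \ref{thm_darcy}(d) holds for laminates of only two materials.

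\end{document}
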